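# A Short Proof of Asymptotic Normality for Swap Rounding Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment with a fixed treatment budget can be randomized by swap rounding, which meets the budget exactly and keeps each unit's treatment probability. Yamin, Kennedy and Wilder (2025) state that the inverse probability weighted estimator is then asymptotically normal and gives valid confidence intervals. We give an elementary proof under finite second moments. Each rounding step changes the conditional variance of a linear statistic by a bounded amount, so one Taylor expansion yields the normal approximation. We use no martingale central limit theorem, no analysis of quadratic variation and no theory of stable polynomials. The printed statement needs two substantive repairs, to the pairing rule and to the variance estimator, and we show by example that it fails without them.

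## 1 Introduction

An experimenter with a limited supply of treatment wants to use exactly that supply, respect prescribed treatment probabilities, and report a confidence interval. The first goal makes the last harder, because a fixed total makes the assignments dependent.

Take a housing agency with 200 vouchers that gives better odds to applicants in greater need. Swap rounding runs this lottery through contests between pairs of applicants. A unit left undecided by one contest enters another, so one coin toss can affect many later steps.

The main inferential result of Yamin, Kennedy and Wilder (2025), henceforth YKW, is their Theorem 1. It gives a central limit theorem and confidence intervals for the inverse probability weighted (IPW) estimator under this design. Their argument uses a martingale central limit theorem. The hard step on that route is convergence of the quadratic variation, which they assert without proof.

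We avoid that step by tracking the variance that *remains* after each toss. The two results of a toss differ only by an exchange of two units, which barely changes the remaining variance. The law of total variance then cancels the second-order term in a Taylor expansion of the characteristic function.

The theorem is not correct exactly as printed. Apart from normalizations and a misprint noted below, our version differs in two ways.

- **Pairing rule.** YKW leave the choice of pairs unspecified, and normality fails for some choices (Example 1). We treat every schedule fixed before the coins are tossed, including rounding along any ordering. A design that is itself random must have an asymptotically nonrandom variance.
- **Variance estimator.** Their estimator is inconsistent (Example 2). We keep its first two terms and replace the third.

Section 2 reviews earlier proofs and Section 3 defines the design. Section 4 states the results, including YKW's second theorem, on linear estimators. Section 5 gives the examples. Proofs not given in the text are in the Supplementary Material.

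## 2 Related Works

With a single budget constraint, swap rounding is the pivotal method of Deville and Tillé (1998). Srinivasan (2001) rediscovered it and proved negative correlation. Our schedules are the tree-ordered procedures of Dubhashi, Jonasson and Ranjan (2007).

The closest earlier proof is that of Chauvet (2015); see also Chauvet and Le Gleut (2021). It treats rounding along a fixed ordering under fourth-moment conditions. It divides the population into overlapping strata, follows the unit carried between them, and bounds the variance of the quadratic variation before applying a martingale central limit theorem. It also allows vanishing inclusion probabilities, which we do not consider.

A second route uses the geometry of polynomials. Brändén and Jonasson (2012) show that pivotal sampling is strongly Rayleigh. As Chauvet notes, their limit theorem requires the variance to be asymptotically that of independent sampling. Sinai, Lei, Luo and Zheng (2026) prove a central limit theorem for weighted sums under strongly Rayleigh designs, building on Michelen and Sahasrabudhe (2019). That result covers more designs than ours but rests on much deeper tools.

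Our ingredients are classical. Replacing the unfinished part of a sum by a Gaussian is Lindeberg's (1922) method; see Bolthausen (1982) for martingales. Couplings that differ by one exchange are used for concentration by Pemantle and Peres (2014). Formula (3) is due to Sen (1953) and Yates and Grundy (1953). What we add is the observation that (3), applied to the unfinished schedule, supplies the estimate that Lindeberg's method needs.

## 3 Problem Formulation

We are given $p\in[0,1]^n$ with integer sum $B$. We want a random $A\in\{0,1\}^n$ with $\sum_iA_i=B$ and $\mathbb EA=p$.

### 3.1 Swap Rounding

A step takes two units with current values $x,y\in(0,1)$ and sets

$$h=\min(x+y,1),\qquad \ell=x+y-h,\qquad q=\frac{x-\ell}{h-\ell}.$$

The values become $(h,\ell)$ with probability $q$ and $(\ell,h)$ otherwise. This preserves their sum and both means, and makes at least one of them integral. After $T\le n$ steps we reach a binary vector $A$. We write $p^{(t)}$ for the vector after step $t$. (For $x+y>1$, YKW's Algorithm 1 prints $1-q$ in place of $q$. Their analysis assumes the mean-preserving choice used here.)

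To say which units meet, put unit $i$ in *seat* $i$ and attach the values to the seats. A step then has two parts:

1. The values of two fractional seats change from $(x,y)$ to $(h,\ell)$.
2. With probability $1-q$, their occupants exchange seats.

Seat values do not depend on the coins. We can therefore list in advance the pairs of seats to be used, and we call this list a **schedule**. Given the schedule, the coins are independent.

Rounding along an ordering, where the undecided unit meets the next one in line, follows a schedule. So does YKW's covariate-ordered version of it, and so does any knockout bracket. Choosing each pair uniformly at random amounts to drawing a random schedule. What a schedule cannot do is choose a pair according to *who* won an earlier contest.

### 3.2 Notations and Assumptions

The triples $(V_i,Y_i(0),Y_i(1))$ of covariates in $\mathbb R^d$ and potential outcomes are i.i.d. We observe $Y_i=Y_i(A_i)$. Put $D_i=Y_i(1)-Y_i(0)$ and $\tau=\mathbb ED_1$. For all statements about the IPW estimator we assume, as YKW do in their proof:

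- **Bounded Moments:** $\mathbb E[Y_1(0)^2+Y_1(1)^2]<\infty$.
- **Bounded Probabilities:** $\varepsilon\le p_i\le1-\varepsilon$ for a fixed $\varepsilon>0$.

Let $\mathcal D$ be the $\sigma$-field generated by the covariates and any auxiliary randomness independent of the units. The vector $p$ and the schedule are $\mathcal D$-measurable and may change with $n$. The coins use fresh randomness. Let $\mathcal H$ be generated by $\mathcal D$ and all potential outcomes.

We call the design *fixed* if $p$ and the schedule are nonrandom. In that case we discard the covariates and take $\mathcal D$ to be trivial. Throughout, $\|\cdot\|$ is the Euclidean norm.

## 4 Methodology

### 4.1 IPW Estimator

The estimator is $\hat\tau=n^{-1}\sum_iX_i$, where

$$X_i=\frac{A_iY_i}{p_i}-\frac{(1-A_i)Y_i}{1-p_i}=D_i+W_i(A_i-p_i),\qquad W_i=\frac{Y_i(1)}{p_i}+\frac{Y_i(0)}{1-p_i}.\tag{1}$$

Given $\mathcal H$, it is linear in $A$. We therefore begin with a fixed design and nonrandom weights $w\in\mathbb R^n$. Write $C$ for the covariance matrix of $A$, and put $Q(w)=\mathbb V(w\cdot A)=w^\top Cw$.

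#### 4.1.1 Martingale Property and Variance Decomposition

The sequence $p^{(t)}$ is a martingale, so $\mathbb EA=p$. Its increments $\delta^{(t)}$, taken to be zero after termination, are orthogonal. Each step moves two coordinates in opposite directions and leaves the rest alone. Hence

$$C_{ij}=\mathbb E\sum_t\delta^{(t)}_i\delta^{(t)}_j\le0\qquad(i\ne j).\tag{2}$$

The rows of $C$ sum to zero because $\sum_jA_j$ is constant. It follows that

$$Q(w)=\sum_{i<j}|C_{ij}|(w_i-w_j)^2,\qquad \sum_{j\ne i}|C_{ij}|=p_i(1-p_i)\le\tfrac14.\tag{3}$$

Now $(w_i-w_j)^2\le2w_i^2+2w_j^2$, and this square lies in $[0,4K^2]$ when $w\in[-K,K]^n$. Substituting these bounds in (3) gives the following.

**Proposition 1 (Variance Bounds).** *For every $p\in[0,1]^n$ with integer sum and every pairing rule:*

*(a) $Q(w)\le\|w\|^2/2$.*

*(b) On $[-K,K]^n$, changing one coordinate changes $Q$ by at most $K^2$.*

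#### 4.1.2 Normal Approximation

The unfinished part of a schedule is again a schedule, so part (b) also controls the variance remaining after each toss. This gives our central estimate, proved in Appendix A.

**Proposition 2 (Normal Approximation for Fixed Weights).** *There is an absolute constant $c_0$ such that, for every schedule and every $w\in[-K,K]^n$,*

$$\Bigl|\mathbb Ee^{\mathrm i\,w\cdot(A-p)}-e^{-Q(w)/2}\Bigr|\le c_0\,nK^3 .$$

For weights of order $n^{-1/2}$, the error is of order $n^{-1/2}$.

#### 4.1.3 Inference

From now on $C$ and $Q$ are computed given $\mathcal D$. Conditioning (1) on $\mathcal H$ shows that $\mathbb E\hat\tau=\tau$ and

$$\sigma_n^2:=n\mathbb V(\hat\tau)=\mathbb V(D_1)+\tfrac1n\mathbb EQ(W).\tag{4}$$

This sequence is bounded, by Proposition 1(a). We estimate it by

$$\hat\sigma^2=\Bigl[\frac1n\sum_iX_i^2-\hat\tau^2+\frac1n\sum_{i\ne j}C_{ij}\hat M_i\hat M_j\Bigr]_+,\qquad \hat M_i=\frac{\hat\mu_{1i}}{p_i}+\frac{\hat\mu_{0i}}{1-p_i}.\tag{5}$$

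Without covariates, $\hat\mu_{1i}$ and $\hat\mu_{0i}$ are the sample averages of $A_jY_j/p_j$ and $(1-A_j)Y_j/(1-p_j)$.

With covariates we use the standard partitioning estimate, averaging only over units whose covariates lie in the same cell as $V_i$. The cells come from a fixed nested sequence of partitions that generates the Borel sets of $\mathbb R^d$, with at most $\sqrt n$ cells at stage $n$. Slowly refined dyadic grids will do. Appendix D computes $C$ exactly in $O(n^2)$ operations.

**Proposition 3 (Consistency of the Variance Estimator).** *For any schedule,*

$$\hat\sigma^2=\mathbb V(D_1)+\tfrac1n\mathbb E[Q(W)\mid\mathcal D]+o_P(1).$$

**Theorem 1 (Asymptotic Normality and Confidence Intervals).** *In the setting of Section 3.2, suppose that the design is fixed, or more generally that it satisfies:*

- ***Stable Variance:*** *$\frac1n\bigl(\mathbb E[Q(W)\mid\mathcal D]-\mathbb EQ(W)\bigr)\to0$ in probability.*

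*Then the following hold.*

*(a) If $\sigma_n^2\to\sigma^2$, then $\sqrt n(\hat\tau-\tau)\xrightarrow{d}N(0,\sigma^2)$.*

*(b) If $\liminf\sigma_n^2>0$, then $\sqrt n(\hat\tau-\tau)/\hat\sigma\xrightarrow{d}N(0,1)$, whether or not $\sigma_n^2$ converges. Thus the coverage of $\hat\tau\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n$ tends to $1-\alpha$.*

The proofs are in Appendices B and C. The hypotheses compare with YKW's as follows.

- **Asymptotic variance.** Their statement presupposes that $\sigma^2$ exists. Part (a) makes this explicit, and part (b) does without it.
- **Quadratic variation.** They assume a positive lower bound on $n^{-1}$ times the predictable quadratic variation. For the martingale ending at $\hat\tau$, as printed, this quantity has mean $\mathbb EQ(W)/n^3\to0$, so the bound cannot hold. For the martingale ending at $n\hat\tau$, its mean is $\mathbb EQ(W)/n\le\sigma_n^2$. The correctly scaled assumption therefore implies the hypothesis of (b).
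- **Covariates.** They allow $p_i=p(V_i)$. With i.i.d. covariates, an exact budget forces $n\mathbb V(p(V_1))=0$, so these probabilities are in fact nonrandom. We let the design depend on the whole covariate sample, which permits scores rescaled to meet the budget. Stable Variance is a restriction only for random designs, and Example 1 shows that it cannot be dropped for them.

### 4.2 Linear Estimators

Identity (2) also proves YKW's second theorem, for every pairing rule. Let $S$ be the set of pairs $i<j$ that meet with positive probability.

**Theorem 2 (Mean and Variance of Linear Estimators).** *Let $\psi=\sum_ia_iA_i+b$ with fixed $a_i\ge0$ and $b$. Then $\mathbb E\psi=\sum_ia_ip_i+b$, and*

$$\mathbb V(\psi)=\sum_ia_i^2p_i(1-p_i)+2\sum_{(i,j)\in S}a_ia_jC_{ij}\le\sum_ia_i^2p_i(1-p_i).$$

*The right side is the variance under independent assignment. The inequality is strict exactly when $a_ia_j>0$ for some $(i,j)\in S$.*

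Indeed, $\delta_i^{(t)}\delta_j^{(t)}$ is negative when $i$ and $j$ meet at step $t$, and zero otherwise. So (2) gives $C_{ij}<0$ on $S$ and $C_{ij}=0$ for all other pairs.

## 5 Examples

Both examples satisfy the moment and probability bounds, as well as the correctly scaled lower bound on quadratic variation.

**Example 1 (Unrestricted pairing can destroy normality).** Let $Y_i(0)=0$ and $Y_i(1)=1$, so that $W_i=1/p_i$. Take $n=16k+2$. Two units have probability $1/2$, another $8k$ have probability $1/4$, and the last $8k$ have probability $3/4$. Call a pair *mixed* if it has one unit of each of the last two kinds.

Round the first two units against each other. If the first wins, round the others in $8k$ mixed pairs. If it loses, form $4k$ mixed pairs and round the remaining $4k$ units of each kind among themselves.

Steps between equal weights contribute nothing to $W\cdot(A-p)$. The mixed pairs contribute i.i.d. centered terms of variance $\frac3{16}(4-\frac43)^2=\frac43$. Therefore

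$$\sqrt n(\hat\tau-\tau)\xrightarrow{d}\tfrac12N(0,\tfrac23)+\tfrac12N(0,\tfrac13),$$

a mixture that is not normal. Choosing between the two schedules by an auxiliary coin gives the same limit, so random schedules need a condition such as Stable Variance.

**Example 2 (The original variance estimator is inconsistent).** Let $n$ be even, $p_i=1/2$ and $Y_i(0)=0$. Let $Y_i(1)\ge0$ have mean $\mu>0$ and variance $s^2>0$. Every step treats exactly one member of a pair. So $\hat\tau$ averages $n/2$ independent outcomes, and $\sigma_n^2=2s^2$.

In both the main-text and appendix versions of YKW's estimator, each cross term contains the product of a pair's two observed outcomes. That product is zero here. Scaled to estimate $\sigma_n^2$, their estimator is therefore

$$\frac1n\sum_iX_i^2-\hat\tau^2\xrightarrow{P}2s^2+\mu^2,$$

and the limiting coverage exceeds $1-\alpha$. The last term in (5) supplies the missing $-\mu^2$.

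## 6 Discussion

The proof uses two features of swap rounding. Negative correlation and a fixed total limit each unit's influence on the variance. Under a schedule, a coin toss changes the remaining problem only by an exchange of two units.

Rules that consult the identities of the undecided units, such as repeated nearest-neighbor matching, lack the second feature, and we make no normality claim for them. We also have not verified Stable Variance for particular covariate-dependent designs.

# Supplementary Material

## A Proof of the Normal Approximation (Proposition 2)

We may assume $K\le1$, since the left side is at most $2$. Let $L=w\cdot(A-p)$, let $\mathcal F_t$ record the first $t$ tosses, and put

$$m_t=\mathbb E[L\mid\mathcal F_t],\qquad v_t=\mathbb V(L\mid\mathcal F_t),\qquad \Phi_t=e^{\mathrm im_t-v_t/2}.$$

Then $\Phi_0=e^{-Q(w)/2}$, $\Phi_T=e^{\mathrm iL}$ and $|\Phi_t|\le1$.

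Fix $t$, and write $\xi=m_t-m_{t-1}$ and $\eta=v_t-v_{t-1}$. The laws of total expectation and total variance say that

$$\mathbb E[\xi\mid\mathcal F_{t-1}]=0,\qquad\mathbb E[\xi^2+\eta\mid\mathcal F_{t-1}]=0.\tag{6}$$

Since $\xi=w\cdot\delta^{(t)}$, we have $|\xi|\le2K$.

The steps after $t$ form a swap rounding of the nonrandom seat values at time $t$, with coins independent of $\mathcal F_t$. Let $Q_t$ be its variance form, which is nonrandom. Then $v_t=Q_t(w^{(t)})$, where $w^{(t)}$ lists the occupants' weights by seat.

Given $\mathcal F_{t-1}$, the two possible vectors $w^{(t)}$ differ in at most two coordinates. By Proposition 1(b), the two possible values of $v_t$ differ by at most $2K^2$. Together with (6), this gives

$$|\eta|\le\bigl|v_t-\mathbb E[v_t\mid\mathcal F_{t-1}]\bigr|+\mathbb E[\xi^2\mid\mathcal F_{t-1}]\le6K^2.$$

Taylor's formula now yields, with an absolute implied constant,

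$$\Phi_t=\Phi_{t-1}e^{\mathrm i\xi-\eta/2}=\Phi_{t-1}\Bigl(1+\mathrm i\xi-\tfrac12(\xi^2+\eta)+O(K^3)\Bigr).$$

By (6), $\mathbb E\Phi_t-\mathbb E\Phi_{t-1}=O(K^3)$. Summing over the $T\le n$ steps proves the claim. ∎

## B Proof of Asymptotic Normality (Theorem 1)

We use the bounded-difference form of the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986). If a function of $n$ independent variables changes by at most $\lambda$ when one variable changes, then its variance is at most $n\lambda^2$.

**Truncation.** The variables $G_i=(|Y_i(0)|+|Y_i(1)|)/\varepsilon$ are i.i.d. and square integrable, and they dominate $|W_i|$ and $|X_i|$. Set

$$K=n^{1/10},\qquad r_n=\mathbb E[G_1^2\mathbf 1\{G_1>K\}]\to0,\qquad W_i'=W_i\mathbf 1\{G_i\le K\}.$$

Proposition 1(a) says that $C$ has operator norm at most $1/2$. With the Cauchy–Schwarz inequality, this gives

$$\mathbb EQ(W-W')\le nr_n=o(n),\qquad \mathbb E|Q(W)-Q(W')|\le\tfrac12\mathbb E\bigl[\|W-W'\|\,\|W+W'\|\bigr]=o(n).\tag{7}$$

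**The variance.** Given $\mathcal D$, the $W_i'$ are independent. Proposition 1(b) and the Efron–Stein inequality give $\mathbb V(Q(W')\mid\mathcal D)\le nK^4=o(n^2)$. By (7), Stable Variance and (4),

$$Q(W')/n=\sigma_n^2-\mathbb V(D_1)+o_P(1).\tag{8}$$

**The characteristic function.** Let $U_n=n^{-1/2}\sum_i(D_i-\tau)$. By (1) and the first bound in (7),

$$\sqrt n(\hat\tau-\tau)=U_n+n^{-1/2}\,W'\cdot(A-p)+o_P(1).$$

Fix $u\in\mathbb R$, condition on $\mathcal H$, and apply Proposition 2 to $w=uW'/\sqrt n$. The error is at most $c_0|u|^3n^{-1/5}$. Hence

$$\mathbb Ee^{\mathrm iu\sqrt n(\hat\tau-\tau)}=\mathbb E\Bigl[e^{\mathrm iuU_n}e^{-u^2Q(W')/(2n)}\Bigr]+o(1)=e^{-u^2\sigma_n^2/2}+o(1).$$

The second equality uses (8), bounded convergence, and the i.i.d. central limit theorem for $U_n$. Lévy's continuity theorem gives (a).

For (b), every subsequence has a further subsequence along which $\sigma_n^2$ tends to a positive limit. Along it, (a) applies. Proposition 3 and Stable Variance show that $\hat\sigma^2$ tends in probability to the same limit, and Slutsky's lemma finishes the proof. ∎

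## C Proof of Variance Estimator Consistency (Proposition 3)

Keep $G_i$, $K$ and $r_n$ as defined in Appendix B. If $Z_i(0)$ and $Z_i(1)$ are square integrable and determined by $\mathcal D$ and the potential outcomes of unit $i$, then

$$\mathbb V\Bigl(\sum_iZ_i(A_i)\Bigm|\mathcal D\Bigr)\le2\sum_i\mathbb E[Z_i(0)^2+Z_i(1)^2\mid\mathcal D].\tag{9}$$

To see this, condition further on $\mathcal H$. The conditional variance is $Q(Z(1)-Z(0))$, which is at most $\sum_i(Z_i(0)^2+Z_i(1)^2)$. The conditional mean is the sum of the terms $p_iZ_i(1)+(1-p_i)Z_i(0)$. These are independent given $\mathcal D$, and the square of the $i$th is at most $Z_i(0)^2+Z_i(1)^2$. The law of total variance gives (9).

**Known means.** Let $\mu_a(V_i)=\mathbb E[Y_i(a)\mid V_i]$ and

$$M_i=\mathbb E[W_i\mid\mathcal D]=\frac{\mu_1(V_i)}{p_i}+\frac{\mu_0(V_i)}{1-p_i}.$$

By (1), $\mathbb E[X_i^2\mid\mathcal H]=D_i^2+C_{ii}W_i^2$. Conditional independence of the $W_i$ then gives

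$$\sum_i\mathbb E[X_i^2\mid\mathcal D]+\sum_{i\ne j}C_{ij}M_iM_j=\sum_i\mathbb E[D_i^2\mid V_i]+\mathbb E[Q(W)\mid\mathcal D].\tag{10}$$

By (9), the sum $\sum_iX_i^2\mathbf 1\{G_i\le K\}$ has conditional variance at most $4nK^4=o(n^2)$. The omitted terms have total mean at most $nr_n$. So $\sum_iX_i^2=\sum_i\mathbb E[X_i^2\mid\mathcal D]+o_P(n)$.

Also, $\hat\tau\to\tau$ in probability by (4), and $n^{-1}\sum_i\mathbb E[D_i^2\mid V_i]\to\mathbb ED_1^2$ by the law of large numbers. Thus (10) proves the proposition with $M$ in place of $\hat M$. Taking the positive part does no harm, since the target is nonnegative.

**Estimated means.** By (3), the off-diagonal part of $C$ has operator norm at most $1/4$. Since $\mathbb E\|M\|^2=O(n)$, it suffices to show that $\mathbb E\|\hat M-M\|^2=o(n)$.

Let $J$ range over the nonempty sets of units that make up the cells. Let $\bar\mu_{ai}=\mathbb E[\hat\mu_{ai}\mid\mathcal D]$, which is the average of $\mu_a(V_j)$ over the cell of $i$. Applying (9) in each cell gives

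$$\mathbb E\sum_i(\hat\mu_{ai}-\bar\mu_{ai})^2\le2\,\mathbb E\sum_J\frac1{|J|}\sum_{j\in J}G_j^2\le2\sqrt n\,K^2+2nr_n=o(n).$$

The partitions are nested and generate the Borel sets. So there are nonrandom functions $g_n$, constant on cells, with $g_n(V_1)\to\mu_a(V_1)$ in $L^2$. Averages minimize squared error, and therefore

$$\mathbb E\sum_i(\bar\mu_{ai}-\mu_a(V_i))^2\le n\,\mathbb E\bigl[(g_n(V_1)-\mu_a(V_1))^2\bigr]=o(n).$$

These two bounds for $a=0,1$, together with $\varepsilon\le p_i\le1-\varepsilon$, give $\mathbb E\|\hat M-M\|^2=o(n)$. ∎

## D Computing the Covariance Matrix

List the final assignments by the seats that the units occupy after step $t$, and let $H_t$ be the second-moment matrix of this list. Then $H_T=ff^\top$, where $f$ is the vector of final seat values.

Let $P_t$ be the permutation matrix exchanging the two seats of step $t$, and let $q_t$ be the probability of no exchange. The list for time $t$ depends only on later coins, so

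$$H_{t-1}=q_tH_t+(1-q_t)P_tH_tP_t,\qquad C=H_0-pp^\top.$$

Each update changes two rows and two columns, for $O(n^2)$ operations in total.
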